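# Memory and Dissipation in Classical Generators: How Much Work Must a Small Mouse Waste?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device that writes a stochastic process onto a blank tape can draw work from the entropy it deposits there. Acting on one symbol at a time, it collects only a fraction $\eta$ of that work, and the best fraction depends on the entropy of its memory. We determine which trade-offs are possible for classical hidden Markov generators, with time sharing allowed, in the limit of large generative complexity $C_g$. For every stationary finite-alphabet process with positive entropy rate and finite $C_g$, the area under $1/\eta-1$ is at most the generative overhead $C_g-\mathbf E$, where $\mathbf E$ is the excess entropy. The main result is the converse. After rescaling by $C_g$, every nondecreasing concave efficiency curve that obeys this bound is a limit of the optimal curves of finite-order Markov processes. To any prescribed tolerance, these curves persist when many copies are generated jointly and a small, fixed rate of symbol errors is allowed. In particular, $a(C_g-\mathbf E)+1$ bits of memory beyond $C_g$ guarantee an optimal efficiency of at least $a\ln(1+1/a)$, and this is sharp for every $a>0$.

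## I. Introduction

A mouse crossing fresh snow leaves a track. The more random the track, the more entropy the snow takes up and the more work an ideal mouse could draw from its surroundings. But a mouse that remembers a step it has already taken holds a second copy of something lying in the snow, and it must pay to erase that copy. A mouse that plans its steps ahead avoids the payment, though it needs room for the plan. How much work does a bit of memory buy? Can a clever mouse always do much better than one that simply plans ahead?

We pose these questions for hidden Markov model (HMM) generators of stationary processes. The least state entropy among a process's generators is its *generative complexity* $C_g$ [1]. Ruebeck, James, Mahoney, and Crutchfield computed it for binary Markov processes and singled out the *generative overhead* $C_g-\mathbf E$, the memory needed beyond the information that past and future share [2]. They closed by asking about the thermodynamic consequences of choosing one model over another.

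Much is known about the ends of the trade-off. Among predictive generators, the smallest also dissipates least [3]. Retrodictive generators dissipate nothing [4], and they are the only ones that do [5]. Perfect efficiency therefore requires the memory of the reverse $\epsilon$-machine, which can far exceed $C_g$. Garner showed that a long delay buffer brings the dissipation arbitrarily close to zero [6]. To our knowledge, the optimal trade-off between these ends has remained open. The obstacle is that a lower bound must cover every generator, and even $C_g$ is known for few processes.

Here we identify all the trade-off curves that occur when $C_g$ is large. An analysis of the delay buffer shows that the overhead bounds the area under the curve. We then construct Markov processes on which no generator does appreciably better than a buffer, and we tune them to follow any concave efficiency curve that the area bound permits.

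## II. Models

Processes are stationary and take values in an alphabet $\mathcal A$ of $d\ge2$ symbols, two of which we call $0$ and $1$. We write $X_{s:t}=X_s\cdots X_{t-1}$, and $\log$ has base $2$. The entropy rate is $h_\mu$. The excess entropy is [7]

$$
\mathbf E=I[X_{-\infty:0}:X_{0:\infty}]=\lim_{L\to\infty}\big(H[X_{0:L}]-Lh_\mu\big).
$$

A *generator* of a process is a stationary edge-emitting HMM whose output has exactly the law of that process. Its state $R_t$ lies in a countable set, and $(X_t,R_{t+1})$ is drawn from a distribution that depends only on $R_t$. Its *memory* is $H[R_0]$, which we take to be finite. The infimum of the memory over generators is $C_g$. Past and future are independent given $R_0$, so $C_g\ge\mathbf E$.

We adopt the thermodynamic model of Refs. [4, 5]. At each step the device acts on its own state and on one blank tape cell, and all configurations have equal energy. In units of $k_{\rm B}T\ln2$, the most work it can extract per step is

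$$
W=H[X_0,R_1]-H[R_0]=H[X_0\,|\,R_1]. \tag{1}
$$

A device acting on the whole tape at once could extract $h_\mu$. The shortfall $h_\mu-W$ is the *locality dissipation*. We take Eq. (1) as the definition of a generator's *work*, and use no other physical input.

For a process with $h_\mu>0$ and for $M>C_g$, the *optimal efficiency* is

$$
\eta(M)=\sup\{\,W/h_\mu:\ \text{generators with memory at most } M\,\}.
$$

Generators need not be irreducible. In particular, we allow *time sharing*, in which a coin of bias $\lambda$, tossed once, selects one of two generators. This averages their work. It also averages their memory, at a cost of at most one bit for the coin. Hence

$$
\eta\big(\lambda M+(1-\lambda)M'+1\big)\ \ge\ \lambda\,\eta(M)+(1-\lambda)\,\eta(M'). \tag{2}
$$

## III. Buffered Generators

### A. Construction

Take any generator, run it $L$ steps ahead, and hold its output in a queue until it is due. This is the delay buffer of Ref. [6]. It generates the same process, with state $(X_{t:t+L},R_{t+L})$. By Eq. (1), its memory and work are

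$$
M_L=H[X_{0:L},R_L],\qquad W_L=M_{L+1}-M_L .
$$

The quantity $M_L$ is the block-state entropy, and the following properties are essentially those found in Ref. [8].

**Lemma 1.** *The sequence $W_L$ is nondecreasing and tends to $h_\mu$. Moreover,*

$$
\sum_{L\ge0}(h_\mu-W_L)\le M_0-\mathbf E \tag{3}
$$

*and, for every $L$,*

$$
L\,W_0\le H[X_{-L:0}\,|\,R_0]. \tag{4}
$$

*Proof.* By stationarity, $W_L=H[X_0|X_{1:L+1},R_{L+1}]$. The pair $(X_{L+1},R_{L+2})$ is drawn from $R_{L+1}$ alone, so data processing gives $W_{L+1}\ge W_L$. Since $H[X_{0:L}]\le M_L\le H[X_{0:L}]+M_0$, the limit is $h_\mu$.

The first $L$ terms in Eq. (3) sum to $M_0+Lh_\mu-M_L$. This is at most $M_0-(H[X_{0:L}]-Lh_\mu)$, which tends to $M_0-\mathbf E$. Finally, $LW_0\le M_L-M_0=H[X_{0:L}|R_L]$. ∎

In particular, $\eta\le1$.

### B. Bounds

Lengthening the buffer by one symbol raises the memory by exactly the current work. This turns Eq. (3) into a statement about area.

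**Theorem 1 (Area bound).** *Every process with $h_\mu>0$ and $C_g<\infty$ satisfies*

$$
\int_{C_g}^\infty\Big(\frac1{\eta(M)}-1\Big)\,dM\ \le\ C_g-\mathbf E .
$$

*Proof.* Fix a generator. The intervals $[M_L,M_{L+1})$ cover $[M_0,\infty)$. The $L$th has length $W_L$, and on it $\eta\ge W_L/h_\mu$. It therefore contributes at most $h_\mu-W_L$ to the integral. By Eq. (3), the integral from $M_0$ is at most $M_0-\mathbf E$. Now choose generators with $M_0\to C_g$. ∎

**Corollary 1.** *Under the same assumptions, for every $a>0$,*

$$
\eta\big(C_g+a(C_g-\mathbf E)+1\big)\ \ge\ a\ln(1+1/a). \tag{5}
$$

*Proof.* Put $\Omega=C_g-\mathbf E$. If $\Omega=0$, then Theorem 1 gives $\eta\equiv1$. Otherwise, let $\bar\eta$ be the concave envelope of $y\mapsto\eta(C_g+y\Omega)$ on $(0,\infty)$. In one dimension the envelope is a supremum over two-point mixtures. So, by Eq. (2), the left side of Eq. (5) is at least $\bar\eta(a)$.

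Take a supporting line $\gamma+\lambda y$ of $\bar\eta$ at $a$. Both coefficients are nonnegative, since $\bar\eta\ge0$. If $\gamma\ge1$, we are done. If $\gamma<1$, then Theorem 1 forces $\gamma,\lambda>0$ and

$$
1\ge\int_0^{(1-\gamma)/\lambda}\Big(\frac1{\gamma+\lambda y}-1\Big)dy=\frac{\ln(1/\gamma)-1+\gamma}{\lambda}.
$$

Thus $\bar\eta(a)\ge\gamma+a(\ln(1/\gamma)-1+\gamma)$. The right side is least at $\gamma=a/(1+a)$, where it equals $a\ln(1+1/a)$. ∎

## IV. Checked Markov Processes

A buffer makes no use of a process's structure, so one might expect better general designs. We now show that there are none, to leading order, even if the task is relaxed in two ways.

Call a generator with output alphabet $\mathcal A^N$ an *$(N,\delta)$-generator* of a process if its output $(\tilde X^1,\dots,\tilde X^N)$ has a stationary coupling with $N$ independent copies $(X^1,\dots,X^N)$ of the process such that

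$$
\frac1N\sum_{c=1}^N\Pr(\tilde X^c_0\ne X^c_0)\le\delta .
$$

Such a generator may pool its memory across copies, which can reduce the cost of generation [9], and it may make errors. An ordinary generator is the case $N=1$, $\delta=0$.

We describe a trade-off by the fraction $w(y)$ of work lost when the memory exceeds $C_g$ by a fraction $y$. For $\kappa\in[0,1]$, call $w:[0,\infty)\to[0,1]$ *$\kappa$-admissible* if it is continuous, convex, and nonincreasing, and

$$
\int_0^\infty\frac{w(y)}{1-w(y)}\,dy\le1-\kappa . \tag{6}
$$

**Theorem 2 (Realization).** *Fix $d\ge2$, $h\in(0,\log d]$, $\kappa\in[0,1]$, a $\kappa$-admissible $w$, and $\varepsilon>0$. There is a $\delta>0$ such that, for arbitrarily large $m$, some ergodic finite-order Markov process on $d$ symbols has the following properties.*

1. *Each of $|h_\mu-h|$, $|C_g/m-1|$, and $|\mathbf E/m-\kappa|$ is at most $\varepsilon$.*
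2. *For every $y\ge0$, some finite-state generator has memory at most $(1+y+\varepsilon)m$ and work at least $h(1-w(y))-\varepsilon$.*
3. *For every $y\ge0$ and $N\ge1$, every $(N,\delta)$-generator with memory at most $(1+y)m$ per copy has work at most $h(1-w(y))+\varepsilon$ per copy.*

The Markov order grows with $m$, but $\delta$ depends on neither $m$ nor $N$. Before proving the theorem, we draw its two main consequences.

**Theorem 3 (Characterization).** *Fix $d$, $h$, and $\kappa$ as above. A function $w$ on $(0,\infty)$ is the pointwise limit of*

$$
y\mapsto1-\eta\big((1+y)C_g\big)
$$

*along some sequence of processes on $d$ symbols with finite $C_g\to\infty$, $\mathbf E/C_g\to\kappa$, and $h_\mu\to h$ if and only if it is the restriction of a $\kappa$-admissible function.*

*Proof.* Sufficiency follows from Theorem 2, with $\varepsilon\to0$ and $m\to\infty$, and the continuity of $w$.

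Conversely, a limit $w$ is nonincreasing, and it obeys Eq. (6) by Theorem 1 and Fatou's lemma. Equation (2) gives $w(y)\le\lambda w(y_1)+(1-\lambda)w(y_2)$ whenever $y>\lambda y_1+(1-\lambda)y_2$. For $y_1<y<y_2$, letting $\lambda$ approach the value that gives equality proves convexity. A bounded convex function on $(0,\infty)$ is continuous and extends continuously to $0$. ∎

**Corollary 2.** *For no $a>0$ can the right side of Eq. (5) be increased, even for binary finite-order Markov processes.*

*Proof.* Put $\gamma=a/(1+a)$ and $\lambda=\ln(1/\gamma)-1+\gamma$. The integral in the proof of Corollary 1 shows that $w(y)=(1-\gamma-\lambda y)_+$ is $0$-admissible. Also, $1-w(a)=a\ln(1+1/a)$. Apply Theorem 2 with $d=2$, $\varepsilon\to0$, and $m\to\infty$. ∎

### A. One Check

Suppose a generator writes a random string $U$. Later it must write another random string $U'$, together with a short *check* $f(U,U')$. It can remember $U$, which wastes the work available from $U$. Or it can choose $U'$ and compute the check in advance, which wastes almost nothing. For a suitable $f$, it has essentially no third option.

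Given $K$, call a value of a random variable *light* if its probability is at most $1/K$.

**Lemma 2.** *Let $b\ge k\ge2$ be integers with $K:=16\,b\,2^k\le2^b$. There is a function $f:\{0,1\}^b\times\{0,1\}^b\to\{0,1\}^k$ such that any jointly distributed $b$-bit strings $U,U'$ satisfy*

$$
\Pr(U\text{ and }U'\text{ both take light values})\le\frac{I[U:U',f(U,U')]+1}{k-1}.
$$

Supplement A gives the proof. It is the probabilistic construction of two-source extractors [10], restated in terms of mutual information.

We will link many strings by such checks. The state must then hold one end of every link that crosses the present. Vertex covers play a similar role in lower bounds for nondeterministic branching programs [11]. Here the two ends of a link cost equal memory but unequal work, and the distribution of link lengths sets the trade-off.

### B. Construction

By a small perturbation, given in Supplement B, it suffices to prove Theorem 2 when $w(0)<1$, $w$ has compact support, and Eq. (6) is an equality. Define $\xi$, $\sigma$, and $\tau$ on $[0,\infty)$ by

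$$
\int_0^{\xi(x)}\frac{dy}{1-w(y)}=x,\qquad \sigma(x)=w(\xi(x)),\qquad \tau(x)=\int_x^\infty\sigma(t)\,dt .
$$

Then $\sigma$ is continuous, nonincreasing, and compactly supported. Also, $\xi'=1-\sigma$ and $\tau(0)=1-\kappa$. Therefore

$$
\kappa+x+\tau(x)=1+\xi(x). \tag{7}
$$

Choose a large odd integer $P$, and then any integer $k$ that is large enough in terms of $P$. Set

$$
b=P^3k,\qquad m=P^2b=P^5k,
$$

and take $f$ and $K$ from Lemma 2. Constants in $O(\cdot)$ depend only on $d$, $h$, $\kappa$, and $w$. Terms $o(1)$ vanish as $P\to\infty$, uniformly in $k$, $y$, $N$, and the generator.

**Spans.** There are $P$ classes $q=1,\dots,P$. The *span* of class $q$ is the least integer $v\ge0$ with $\sigma(v/P^2)\le q/P$. The largest span is $s_*=O(P^2)$. Assign the classes cyclically to the indices $j\in\mathbb Z$, and let $s_j$ be the span of index $j$. Indices $i<j$ are *linked* if $j\le i+s_i$.

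For an integer $u\ge0$, let $\sigma_P(u)$ be the fraction of classes with span greater than $u$. Let $n(u)$ be the number of indices $i<0$ with $i+s_i>u$. Supplement B verifies that, for any alignment of the classes,

$$
\sigma_P(u)=\sigma(u/P^2)+O(1/P),\qquad n(u)=P^2\tau(u/P^2)+O(P). \tag{8}
$$

**Frames.** Put $\nu=\lfloor\kappa P^5\rfloor+1$. Fix a de Bruijn sequence $\omega$ of order $\nu$ over the letters $\{0,1\}^k$. It has period $2^{k\nu}$, and any $\nu$ consecutive letters determine the position within the period. Let $\Psi$ be a uniform random position. Its only purpose is to supply excess entropy.

Frame $j$ contains four items:

- the class of $j$;
- the letter $\omega_{j+\Psi}$;
- a *payload* $Z_j$, drawn uniformly and independently from $\{0,1\}^b$;
- the checks $f(Z_i,Z_j)$ for all $i<j$ linked to $j$.

There are at most $s_*$ checks, so everything other than the payload takes $O(b/P)$ bits. Pad the contents to a common length of $B=(1+O(1/P))b$ bits. Encode them injectively in $\lceil B/h\rceil$ symbols, which is possible because $h\le\log d$.

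To mark frame boundaries, let $r=\lceil\sqrt b\,\rceil$. Insert a $1$ after every $r-1$ symbols and at the end, and then prefix the word $0^r1$. Runs of $r$ zeros now occur only at the starts of frames. Every frame has length $\ell=(1+O(1/P))\,b/h$.

**The process.** Concatenate the frames, with time $0$ inside frame $0$. The *phase* $\Phi$ consists of the class of frame $0$ and the position of time $0$ within it. Take $\Phi$ uniform on its $P\ell$ values, and independent of $\Psi$ and the payloads.

The resulting process is stationary. It is ergodic, because the payloads are IID and, $P$ being odd, $(\Phi,\Psi)$ runs through a single cycle as time advances. It has finite Markov order, because a sufficiently long window reveals $\Phi$, $\Psi$, the written part of the current frame, and every earlier payload that can affect the current or later frames. Its entropy rate is

$$
h_\mu=b/\ell=h+O(1/P).
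$$

Let $\Gamma$ consist of $\Phi$, $Z_0$, and the checks on links $i<0\le j$. There are $O(P^4)$ such links, so $H[\Gamma]=O(m/P)$. The future is a function of $\Psi$, $\Gamma$, and $Z_1,Z_2,\dots$, and these payloads are independent of the past. Hence $\mathbf E\le H[\Psi]+H[\Gamma]$. Past and future each determine $\Psi$, so $\mathbf E\ge H[\Psi]=k\nu$. Thus

$$
\mathbf E=(\kappa+O(1/P))\,m .
$$

### C. Reaching the Curve

Consider the generator whose state during frame $j$ holds the current phase, the current position in $\omega$, frame $j$ itself, and the payloads $Z_i$ with $i<j<i+s_i$. At the end of a frame it draws the next payload, computes the checks, and drops what it no longer needs. It has finitely many states.

Give it a buffer of $u\ell$ symbols. The buffered state $(X_{0:u\ell},R_{u\ell})$ determines $\Phi$, $\Psi$, the payloads $Z_1,\dots,Z_u$, and the $n(u)$ payloads $Z_i$ with $i<0$ and $i+s_i>u$. Conversely, it is determined by these together with $\Gamma$. By Eqs. (7) and (8),

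$$
M_{u\ell}=m\big(1+\xi(u/P^2)+O(1/P)\big). \tag{9}
$$

In particular, $C_g\le(1+O(1/P))m$.

Given $y\ge0$, take the least $u$ with $\xi(u/P^2)\ge y$. Put $v=\lceil P^{3/2}\rceil$ and $L=(u+v)\ell$. Since $\xi'\le1$, we have $M_L\le(1+y+o(1))m$. Since $W_L$ is nondecreasing in $L$, and $\xi'\ge1-w(y)$ beyond $u/P^2$, Eq. (9) gives

$$
W_L\ge\frac{M_{(u+v)\ell}-M_{u\ell}}{v\ell}\ge\frac b\ell\big(1-w(y)-O(P/v)\big)\ge h(1-w(y))-o(1).
$$

This proves part 2 of Theorem 2.

### D. Arbitrary Generators

Now take any $(N,\delta)$-generator, with state $R_0$ and work $W$. Put $R_0$, its output $\tilde X$, and the coupled copies $X$ on one probability space. Each copy determines its own phase, de Bruijn position, and payloads. We omit the copy index when discussing a single copy. Angle brackets denote an expectation that is also averaged over the $N$ copies.

**Step 1: The state nearly separates the true past and future.** For one copy, let $V=(R_0,\Phi)$. Let $J=\max(s_*,\nu)$ and $L_0=(J+1)\ell$. Write $X^-=X_{-L_0:0}$ and $X^+=X_{0:L_0}$, and likewise for $\tilde X$. Then $X^-$ contains frames $-J,\dots,-1$, and $X^+$ contains frames $1,\dots,J$.

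Since $I[\tilde X^-:\tilde X^+|R_0]=0$, the chain rule gives

$$
\Delta:=I[X^-:X^+|V]\le H[\Phi]+H[X^-|\tilde X^-]+H[X^+|\tilde X^+].
$$

Let $\phi(t)=H_2(t)+t\log d$, where $H_2$ is the binary entropy. For $\delta\le1/2$, Fano's inequality and the concavity of $\phi$ give

$$
\langle\Delta\rangle\le\log(P\ell)+2L_0\,\phi(\delta).
$$

For fixed $P$, the ratio $L_0/k$ is bounded and $\log(P\ell)/k\to0$. We can therefore fix $\delta>0$, independently of $k$ and $N$, so that for all large $k$,

$$
\langle\Delta\rangle+1\le k/P^5,\qquad \phi(\delta)\le1/P. \tag{10}
$$

**Step 2: The state holds one end of every link.** Call a payload *held* if its realized value has conditional probability greater than $1/K$ given $V$. For each value of $V$, fewer than $K$ strings qualify. Hence

$$
H[Z_i|V]\le1+\log K+b\Pr(Z_i\text{ is not held}), \tag{11}
$$

where $1+\log K=O(b/P^3)$.

Condition on a value of $V$, and consider a link $i<0<j$. The payload $Z_i$ is a function of $X^-$, while $Z_j$ and $f(Z_i,Z_j)$ are functions of $X^+$. Apply Lemma 2 to the conditional law of $(Z_i,Z_j)$. Then sum over the $O(P^4)$ such links and average over $V$. The probability that some link has neither end held is at most $O(P^4)(\Delta+1)/k$. By Eq. (10), its average over copies is $O(1/P)$.

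**Step 3: What must be held.** Let $u$ be the largest integer in $\{0,\dots,s_*\}$ for which $Z_1,\dots,Z_u$ are all held. Set $Y=\xi(u/P^2)$. This random variable is nonnegative and bounded by a constant.

Suppose that every link $i<0<j$ has a held end. Then every $Z_i$ with $i<0$ and $i+s_i>u$ is held. Indeed, there is no such $i$ when $u=s_*$. When $u<s_*$, each such $i$ is linked to $u+1$, and $Z_{u+1}$ is not held. Two counts follow.

- (a) By Eqs. (7) and (8), the number of held payloads with $1\le|i|\le s_*$ is at least
$$
u+n(u)\ge P^2(1-\kappa+Y)-O(P).
$$
- (b) The indices $-P,\dots,-1$ include one from each class, and those with $s_i>u+P$ are held. By Eq. (8) and the uniform continuity of $\sigma$, the fraction of them that is held is at least
$$
\sigma_P(u+P)\ge w(Y)-o(1).
$$

The exceptional event of Step 2 has average probability $O(1/P)$. So both counts remain valid after taking $\langle\cdot\rangle$, with errors of the same order.

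**Step 4: Memory.** Given all the phases, the variables $\Psi$ and $Z_i$ of all copies are independent and uniform. Their conditional mutual information with $R_0$ is at most $H[R_0]$. Subadditivity of entropy then gives

$$
\frac{H[R_0]}N\ge\Big\langle k\nu-H[\Psi|V]+\sum_{1\le|i|\le s_*}\big(b-H[Z_i|V]\big)\Big\rangle .
$$

Given $\Phi$, each of $X^-$ and $X^+$ determines $\Psi$, so $H[\Psi|V]\le\Delta$. Using Eqs. (10) and (11) and count (a), we obtain

$$
\frac{H[R_0]}N\ge m\big(1+\langle Y\rangle-O(1/P)\big). \tag{12}
$$

Applied to ordinary generators, this gives $C_g\ge(1-O(1/P))m$. Part 1 of Theorem 2 is now proved.

**Step 5: Work.** Apply Eq. (4) to the $(N,\delta)$-generator, with $L=P\ell$. Subadditivity over copies and Fano's inequality give

$$
\frac{LW}N\le\big\langle H[\tilde X_{-L:0}|R_0]\big\rangle\le\big\langle H[X_{-L:0}|V]\big\rangle+\log(P\ell)+L\phi(\delta).
$$

The word $X_{-L:0}$ lies within frames $-P,\dots,0$. Given $\Phi$, it is determined by $Z_{-P},\dots,Z_{-1}$ and $O(b)$ further bits, namely $Z_0$ and the non-payload contents of those frames. By Eq. (11) and count (b),

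$$
\big\langle H[X_{-L:0}|V]\big\rangle\le Pb\,\big(1-\langle w(Y)\rangle+o(1)\big).
$$

Since $w$ is convex, $\langle w(Y)\rangle\ge w(\langle Y\rangle)$. Dividing by $L$,

$$
W/N\le h\big(1-w(\langle Y\rangle)\big)+o(1).
$$

If the memory per copy is at most $(1+y)m$, then Eq. (12) gives $\langle Y\rangle\le y+O(1/P)$. As $w$ is nonincreasing and uniformly continuous,

$$
W/N\le h(1-w(y))+o(1).
$$

Taking $P$ large enough proves part 3 and completes the proof of Theorem 2. ∎

## V. Conclusion

The generative overhead has a thermodynamic meaning. It bounds the ratio of lost to collected work, integrated over all memory sizes. For processes of large complexity, this bound, monotonicity, and time sharing are the only general constraints. For example, extra memory equal to the overhead, plus one bit, guarantees an optimal efficiency of $\ln2\approx69\%$, and no larger figure holds for all processes. Letting $a\to0$ in Corollary 2 shows that every nearly minimal generator of a process can be forced to waste nearly all of the available work.

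The results also sharpen the distinction between prediction and generation. The excess log-losses of predictors that read windows of increasing length sum to $\mathbf E$ [7, 12]. The losses of generators are controlled by the rest of the memory, $C_g-\mathbf E$. With $\kappa=0$ and $h=\log d$, the processes above are predicted almost optimally by a memoryless fox that always announces the uniform distribution. Yet they can be chosen so that a mouse with twice the minimal memory still wastes over $30\%$ of the work.

The characterization is asymptotic. It says which curves occur, but does not compute the curve of an arbitrary given process. The proof also conditions on the value of a classical state. Whether quantum generators, whose efficiency is studied in Ref. [5], can beat these curves remains open.

## Supplementary Materials

### A. Check Function: Derivation

We prove Lemma 2. Choose the values of $f$ independently and uniformly. Fix sets $S,S'\subseteq\{0,1\}^b$ of size $K$ and a function $g:S'\to\{0,1\}^k$. The number of pairs $(z,z')\in S\times S'$ with $f(z,z')=g(z')$ is binomial, with mean $K^22^{-k}=16bK$. By the Chernoff bound, it exceeds twice its mean with probability at most $\exp(-16bK/3)$. There are at most $2^{3bK}$ triples $(S,S',g)$. So, for some $f$, the fraction of such pairs is at most $2^{1-k}$ for every triple. Fix this $f$.

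Let $\mu$ and $\mu'$ be the laws of $U$ and $U'$ restricted to their light values, without renormalizing. Since $K\le2^b$, each is dominated by a probability vector with entries at most $1/K$. Any such vector is a mixture of uniform distributions on sets of size $K$. Thus, for every function $g:\{0,1\}^b\to\{0,1\}^k$,

$$
\sum_{z,z'}\mu(z)\,\mu'(z')\,\mathbf 1[f(z,z')=g(z')]\le2^{1-k}.
$$

Write $F=f(U,U')$. By averaging, the same bound holds when $g(z')$ is drawn from the law of $F$ given $U'=z'$.

Now consider the set of triples $(z,z',t)$ in which $z$ and $z'$ are light and $t=f(z,z')$. We have shown that it has probability $p_0\le2^{1-k}$ under the product of the laws of $U$ and $(U',F)$. Under their joint law, it has the probability $p$ that the lemma seeks to bound. Data processing for relative entropy gives

$$
I[U:U',F]\ge p\log\frac p{p_0}+(1-p)\log\frac{1-p}{1-p_0}\ge p(k-1)-1 .
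$$

This is the claim. ∎

### B. Curves and Spans

**Perturbing the curve.** Let $0<\theta<1/2$. If $\kappa=1$, then $w=0$, and we first replace $\kappa$ by $1-\theta$. For $\alpha>0$, set

$$
w_\alpha(y)=(w(y)-2\theta)_++\theta\,(1-y/\alpha)_+ .
$$

This function is continuous, convex, nonincreasing, at most $1-\theta$, and within $2\theta$ of $w$. It has compact support, because Eq. (6) forces $w(y)\to0$.

The integral of $w_\alpha/(1-w_\alpha)$ is continuous in $\alpha$. It is below $1-\kappa$ for small $\alpha$ and diverges as $\alpha\to\infty$. So it equals $1-\kappa$ for some $\alpha$. When $\theta$ is small enough, Theorem 2 for this $w_\alpha$ with tolerance $\varepsilon/2$ implies the theorem for $w$ with tolerance $\varepsilon$.

**Counting spans.** Class $q$ has span greater than $u$ exactly when $q<P\sigma(u/P^2)$. This gives the first part of Eq. (8).

A class of span $s$ contributes to $n(u)$ those of its indices that lie in the interval $u-s<i<0$. There are $(s-u)_+/P+O(1)$ of them. Summing over the classes,

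$$
n(u)=\sum_{v\ge u}\sigma_P(v)+O(P).
$$

Both $\sigma_P(v)$ and $\sigma(v/P^2)$ vanish outside a range of $O(P^2)$ values of $v$. So replacing the first by the second changes the sum by $O(P)$. Since $\sigma$ is monotone and bounded, the resulting Riemann sum is $P^2\tau(u/P^2)+O(1)$. This gives the second part of Eq. (8).
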